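# Fair, Manipulation-Robust, and Stable Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Sortition* fills a citizens' assembly by lottery, subject to quotas on features that volunteers report themselves. Baharav and Flanigan showed that their algorithm *Goldilocks* keeps selection probabilities from being too low while limiting what $c$ misreporting volunteers can gain. Their theorem assumes that each of the $n$ volunteers fits on some valid panel and that $c\le n_{\min}-k$. Here $k$ is the panel size and $n_{\min}$ is the size of the smallest group of identical volunteers.

We give an algorithm, *Anchor*, that improves three of their four bounds and matches the fourth, without knowing $c$. Under their assumptions, and with $k$ and the number of features fixed, an honest volunteer loses probability $O(c/n_{\min}^2)$ rather than $O(1/n_{\min})$. A coalition misappropriates $O(c/n_{\min})$ expected seats, however loose the quotas are. The guaranteed minimum probability rises by a factor of up to order $\sqrt n$. We prove matching worst-case lower bounds for anonymous algorithms and even $k$; the bound on minimum probability applies to algorithms that limit a liar's gain as ours does. The upper bounds follow from an instance-wise theorem that replaces the assumption on $n_{\min}$ by a weaker packing condition.

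## 1 Introduction

A *citizens' assembly* is a panel of ordinary people, drawn by lot to deliberate on public policy. Organizers recruit a pool of $n$ volunteers and ask for features such as age and education. A *selection algorithm* then draws $k$ volunteers who together meet quotas on these features.

We want two things from such an algorithm. ***Fairness*** asks that nobody's chance of selection be too small. ***Manipulation Robustness*** asks that false reports achieve little. A coalition of $c$ volunteers might lie to raise a member's chance, to lower an outsider's chance, or to win seats for a group. These effects are measured by $\mathsf{manip}_{int}$, $\mathsf{manip}_{ext}$ and $\mathsf{manip}_{comp}$ [Flanigan et al., 2024].

The main theorem of Baharav and Flanigan [2024] bounds all three measures, together with fairness, for the algorithm Goldilocks$_1$. Its proof confines all selection probabilities to an interval, but does not control movement inside that interval. As a result, the bound on $\mathsf{manip}_{ext}$ is the same for one liar as for a thousand. The bound on $\mathsf{manip}_{comp}$ contains the full width of the quotas, so it need not vanish as the pool grows.

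***Question 1:*** Can a fair algorithm be *stable*, so that the harm a coalition does is proportional to its size?

Their fairness bound matches their lower bound only when $n_{\min}-c\in\Omega(n)$. They close the gap by tuning Goldilocks to $c$ and to the true $n_{\min}$, which an organizer does not know.

***Question 2:*** What is the best fairness that one algorithm can guarantee for all $c$ and $n_{\min}$ at once?

Finally, their theorem needs more than $k$ copies of every feature vector in the pool. Each of their nine datasets has $k\ge20$ and fewer than four volunteers per vector on average. They suggest pursuing instance-wise bounds.

***Question 3:*** Can the guarantees be extended to pools in which some feature vectors are rare?

### 1.1 Approach and Contributions

**A fair and stable algorithm (Sections 3 and 4).** Our algorithm Anchor$_\theta$ has a parameter $\theta\in[0,1]$ that trades fairness against $\mathsf{manip}_{int}$. The choice $\theta=1/2$ corresponds to Goldilocks$_1$. The table compares the two when every volunteer fits on a valid panel, $1\le c\le n_{\min}-k$, and $k$ is fixed. The constant in our third bound also depends on the number of features.

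| | Goldilocks$_1$ | Anchor$_{1/2}$ |
|---|---|---|
| $\mathsf{manip}_{int}$ | $O\big(\frac{\sqrt c}{n}+\frac1{n_{\min}-c}\big)$ | the same |
| $\mathsf{manip}_{ext}$ | $O\big(\frac1{n_{\min}}\big)$ | $O\big(\frac{c}{n_{\min}^2}\big)$ |
| $\mathsf{manip}_{comp}$ | $O\big(\frac{c^{3/2}}n+\frac c{n_{\min}-c}\big)+$ quota width | $O\big(\frac c{n_{\min}}\big)$ |
| fairness | $\Omega\big(\min\{\frac1{n\sqrt c},\frac{n_{\min}-c}{n^2}\}\big)$ | $\Omega\big(\min\{\frac1{n\sqrt c},\frac{n_{\min}-c}{n^{3/2}}\}\big)$ |

**Instance-wise bounds (Section 4).** The right-hand column is a special case of Theorem 1, which has explicit constants and allows $n_{\min}=1$. It assumes instead that many valid panels can still be fractionally packed after any $c$ volunteers leave.

**Optimality (Sections 4.1 and 4.2).** For even $k$, no anonymous algorithm improves the worst-case order of any of our three manipulation bounds. No anonymous algorithm with our $\mathsf{manip}_{int}$ guarantee improves the order of our fairness bound. We also show that a sharper analysis of Goldilocks$_1$ would not suffice: there are arbitrarily large pools in which it lets 26 liars move a whole seat.

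**Keeping the Goldilocks objective (Section 5).** For each fixed $\varepsilon,\kappa>0$, a variant of our algorithm keeps the bounds in the table. It also comes within a factor $1+\varepsilon$ of the optimal Goldilocks$_1$ value whenever every volunteer fits on a valid panel and $n_{\min}\ge k\kappa n$.

### 1.2 Related Work

Flanigan et al. [2021] introduced selection algorithms that optimize a convex measure of equality. Flanigan et al. [2024] defined the three manipulation measures and showed that $1/n$ is the optimal rate for an individual's gain in sufficiently rich pools. More recently, de Azevedo and Gölz [2026] proved asymptotically optimal manipulation bounds of this kind for the uniform distribution over valid panels, also assuming a rich pool. They pursue fairness with a separate algorithm.

The closest work is that of Baharav and Flanigan [2024]. We use their model, and our lower bounds are built on their Examples 1 and 2. The idea of securing a minimum probability by mixing in one panel for each volunteer comes from their existence proofs. Their construction uses the truthful pool, whereas ours sees only the reports.

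We obtain stability from a random linear perturbation of the objective. This tool comes from online learning [Kalai and Vempala, 2005; Abernethy et al., 2014] and is closely related to the Steiner point [Bubeck et al., 2020]. Lemma 5 is a standard argument from that literature. Stability has also been studied for packing problems [Liu et al., 2024] and for lotteries based on review scores [Goldberg et al., 2026].

## 2 Model

**Instances.** The pool is $[n]$. Each feature $f\in F$ has a finite value set $V_f$, and $FV$ is the set of feature-value pairs. Agent $i$ has a feature vector $w_i\in\mathcal W=\prod_fV_f$, whose $f$-entry is $f(i)$. An instance $\mathcal I$ consists of these vectors, a panel size $k\ge2$, and quotas $\ell_{f,v}\le u_{f,v}$. We write $n_w$ for the number of agents with vector $w$, and $n_{\min}$ for the smallest positive $n_w$.

**Selection algorithms.** A set of $k$ agents is a *valid panel* if, for each $(f,v)$, between $\ell_{f,v}$ and $u_{f,v}$ of its members have value $v$ for $f$. Let $\mathcal K$ be the set of valid panels. A distribution $\mathbf d\in\Delta(\mathcal K)$ selects agent $i$ with probability $\pi_i(\mathbf d)$. A selection algorithm maps each instance to such a distribution. It is *anonymous* if agents with equal vectors receive equal probabilities. Goldilocks$_1$ minimizes
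$$\mathit{Goldilocks}_1(\pi)=\frac{\max(\pi)}{k/n}+\frac{k/n}{\min(\pi)}.$$

### 2.1 Ideals: *Manipulation Robustness* and *Fairness*

A coalition $C\subseteq[n]$ may report any vectors, turning $\mathcal I$ into $\tilde{\mathcal I}$. Tildes always mark quantities computed in $\tilde{\mathcal I}$. Let $\pi$ and $\tilde\pi$ be the probabilities that algorithm $\mathrm A$ assigns in the two instances. Maximizing over all coalitions with $|C|\le c$ and all their reports, define
$$\mathsf{manip}_{int}(\mathcal I,\mathrm A,c)=\max\,\max_{i\in C}(\tilde\pi_i-\pi_i),\qquad \mathsf{manip}_{ext}(\mathcal I,\mathrm A,c)=\max\,\max_{i\notin C}(\pi_i-\tilde\pi_i),$$
$$\mathsf{manip}_{comp}(\mathcal I,\mathrm A,c)=\max\,\max_{(f,v)\in FV}\sum_{i:f(i)=v}(\tilde\pi_i-\pi_i).$$
The last sum is over agents whose *true* value is $v$.

### 2.2 Excluded Agents

An agent is *excluded* if it lies on no valid panel. Excluded agents still count towards $n$, but every algorithm gives them probability zero. We therefore let $\mathsf{manip\text{-}fairness}(\mathcal I,\mathrm A,c)$ be the least $\tilde\pi_i$ over all manipulations as above and all agents $i$ not excluded in $\tilde{\mathcal I}$.

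Call $(\mathcal I,c)$ *standard* if nobody is excluded in $\mathcal I$ and $1\le c\le n_{\min}-k$. These are the hypotheses of Baharav and Flanigan. Under them only coalition members can become excluded, and their definition of fairness disregards such members too.

## 3 Ingredients of a Stable Solution

### 3.1 Intuition: Two Obstacles

**Pools are ambiguous.** Suppose that many agents can serve only alongside one particular agent. Giving each of them a fair chance makes that agent's probability large. They might all be liars, or they might be honest agents whose other partners have misreported. We handle both cases with weights that depend on how many alternatives each agent has (Sections 3.2 and 3.3).

**Optima can jump.** A small change to an optimization problem can move its solution far while barely changing its value. After a random linear perturbation, the *expected* solution is as stable as the value (Section 3.4).

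### 3.2 Capacities

An *anchor* is an element $a\in\{0\}\cup[n]$. Let $\mathcal K_0=\mathcal K$, and let $\mathcal K_i$ be the set of valid panels containing agent $i$. For $\mathbf d\in\Delta(\mathcal K_a)$, put
$$\mathrm{load}_a(\mathbf d)=\max_{j\in[n]\setminus\{a\}}\pi_j(\mathbf d).$$

The *capacity* $s_a$ is the largest total weight that can be placed on $\mathcal K_a$, with nonnegative weights, so that each agent $j\neq a$ lies on panels of total weight at most 1. Thus $s_a=0$ if $\mathcal K_a=\emptyset$. Otherwise $s_a\ge1$, and the minimum possible load is $1/s_a$. Counting seats gives $s_0\le n/k$.

For $a\notin C$, let $s_a^{-C}$ be the capacity when only panels disjoint from $C$ may be used.

**Lemma 1.** *For $a\notin C$, both $s_a$ and $\tilde s_a$ lie in $[s_a^{-C},\,s_a^{-C}+|C|]$. In particular, $|s_a-\tilde s_a|\le|C|$.*

*Proof.* A panel disjoint from $C$ is valid in $\mathcal I$ exactly when it is valid in $\tilde{\mathcal I}$. In any feasible weighting, the panels meeting $C$ have total weight at most $|C|$. ∎

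**Definition.** Let $t\ge1$ and $0\le b\le n$. An instance is *$(c,t,b)$-robust* if, for every $C$ with $|C|\le c$, we have $s_0^{-C}\ge t$, and $s_i^{-C}\ge t$ for all but at most $b$ agents $i\notin C$.

For $c<n$, being $(c,1,0)$-robust just means that no $c$ departures exclude a remaining agent. The definition does not require any feature vector to repeat. Repetition is, however, one way to satisfy it.

**Lemma 2.** *Let $r\ge c+k$, and call a vector $w$ frequent if $n_w\ge r$.*

*(a) If some valid panel uses only frequent vectors, then $\mathcal I$ is $(c,\frac{r-c}k,n)$-robust.*

*(b) If, in addition, each agent lies on a valid panel whose other members have frequent vectors, then $\mathcal I$ is $(c,\frac{r-c}k,0)$-robust.*

*In particular, if $(\mathcal I,c)$ is standard, then $\mathcal I$ is $(c,\frac{n_{\min}-c}k,0)$-robust.*

*Proof.* Fix $C$, an anchor $a\notin C$, and a panel in $\mathcal K_a$ whose members other than $a$ have frequent vectors. Keep $a$, and refill the other seats with uniformly random distinct agents who have the same vectors and lie outside $C\cup\{a\}$.

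Suppose a frequent vector has $x\le k$ seats and $m\ge r-c\ge k$ holders outside $C$. Each such holder other than $a$ is chosen with probability $x/m$ or $(x-1)/(m-1)$. Both are at most $k/(r-c)$, so $s_a^{-C}\ge(r-c)/k$. ∎

### 3.3 Weights

Fix $\theta\in[0,1]$, with the convention $0^0=1$. For $z\in(0,1]$, let
$$D(z)=\{i\in[n]:0<s_i<zn^\theta\}.$$
Let $z^*$ be the largest $z\in(0,1]$ with $z\,|D(z)|^\theta\le1$. It exists because $z=n^{-\theta}$ qualifies and $|D(z)|$ is nondecreasing and left-continuous.

Give excluded agents weight $q_i=0$, and give every other agent weight
$$q_i=\frac1n\max\Big\{z^*,\ \min\{1,s_i/n^\theta\}\Big\}.$$
Each $q_i$ is at most $1/n$, so setting $q_0=1-\sum_iq_i$ gives a distribution over anchors.

Write $q_i=q_i'+q_i''$, with *base* $q_i'=\min\{1,s_i/n^\theta\}/n$ and *bonus* $q_i''\in[0,z^*/n]$. Only agents in $D(z^*)$ have a positive bonus. Below, $q_i/s_i$ means 0 when $s_i=0$.

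**Lemma 3.** *For every $E\subseteq[n]$,*
$$\sum_{i\in E}q_i''\le\frac{|E|^{1-\theta}}n\qquad\text{and}\qquad\sum_{i\in E}\frac{q_i}{s_i}\le\frac{2|E|^{1-\theta}}n.$$

*Proof.* Let $E'=E\cap D(z^*)$. If $E'$ is nonempty, then $z^*\le|D(z^*)|^{-\theta}\le|E'|^{-\theta}$. The bonuses in $E$ therefore total at most $|E'|^{1-\theta}/n$, which gives the first bound.

For the second, use $q_i''/s_i\le q_i''$ and $q_i'/s_i\le n^{-1-\theta}$, together with $|E|n^{-\theta}\le|E|^{1-\theta}$. ∎

Now fix a $(c,t,b)$-robust instance with $c\ge1$, and a manipulation by a coalition with $|C|\le c$. Put
$$H=[n]\setminus C,\qquad H_0=H\cup\{0\},\qquad\Lambda=\frac1t+\frac{b^{1-\theta}}n.$$
Since $t\le s_0\le n/k$, we have $k/n\le\Lambda$.

**Lemma 4.** *The weights satisfy the following.*

*(a) $\sum_{a\in H_0}q_a/s_a\le2\Lambda$ and $\sum_{a\in H_0}\tilde q_a/\tilde s_a\le2\Lambda$.*

*(b) $\sum_{a\in H_0}\min\{q_a,\tilde q_a\}\ge1-4c\Lambda$.*

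*(c) Every agent not excluded in $\tilde{\mathcal I}$ has $\tilde q_i\ge\frac1n\min\{(b+c)^{-\theta},\,t/n^\theta\}$. All but at most $b$ agents in $H$ have $\tilde q_i\ge\frac1n\min\{1,t/n^\theta\}$.*

*Proof.* Let $B=\{i\in H:s_i^{-C}<t\}$, so $|B|\le b$. By Lemma 1, every anchor in $H_0\setminus B$ has capacity at least $t$ in both instances.

(a) The anchors in $H_0\setminus B$ contribute at most $1/t$, because their weights sum to at most 1. By Lemma 3, those in $B$ contribute at most $2b^{1-\theta}/n$.

(b) By Lemma 1, the base of each agent in $H$ changes by at most $c/n^{1+\theta}$. On $B$, the bases thus change by at most $cb^{1-\theta}/n$ in total. By Lemma 3, the bonuses on $B$ total at most $b^{1-\theta}/n$ in each instance.

On $H\setminus B$ there are two cases. If $t\ge n^\theta$, then all bases equal $1/n$ and all bonuses vanish, in both instances. If $t<n^\theta$, then the bases change by at most $c/n^\theta\le c/t$ in total, and the bonuses total at most $n^{-\theta}\le1/t$ in each instance. Altogether,
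$$\sum_{i\in H}|q_i-\tilde q_i|\le c\Lambda+2\Lambda\le3c\Lambda.$$

Next, $(q_0-\tilde q_0)_+\le\sum_{i\in C}\tilde q_i+\sum_{i\in H}(\tilde q_i-q_i)_+$. Hence
$$1-\sum_{a\in H_0}\min\{q_a,\tilde q_a\}=\sum_{i\in C}q_i+\sum_{a\in H_0}(q_a-\tilde q_a)_+\le\frac{2c}n+3c\Lambda\le4c\Lambda.$$

(c) Let $z=\min\{(b+c)^{-\theta},t/n^\theta\}$. Then $\tilde D(z)\subseteq B\cup C$, so $z|\tilde D(z)|^\theta\le1$ and $\tilde z^*\ge z$. The second claim follows from the bases of the agents in $H\setminus B$. ∎

### 3.4 Random Tilts

A *group* $G$ is either a feature vector or a feature-value pair. Let $T_G(\mathbf d)$ be the expected number of panel members who report belonging to $G$. Set $\lambda_G=1/2$ for vectors and $\lambda_G=1/(2|F|)$ for feature-value pairs. Then $\sum_G\lambda_GT_G(\mathbf d)=k$.

A *tilt* $g$ has one independent uniform coordinate $g_G\in[-1,1]$ for each group. Define
$$\mathrm{score}_g(\mathbf d)=\sum_G\lambda_G\,g_G\,T_G(\mathbf d)\in[-k,k].$$

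A *penalty* is a lower semicontinuous function $P:\Delta(\mathcal K)\to[0,\infty]$ that is finite somewhere. Its *value function* is
$$h(g)=\max_{\mathbf d}\big(\mathrm{score}_g(\mathbf d)-P(\mathbf d)\big).$$
Let $\mathbf d_g$ be a maximizer, with ties broken lexicographically.

**Lemma 5.** *Take one penalty for $\mathcal I$ and one for $\tilde{\mathcal I}$. If $|h(g)-\tilde h(g)|\le\eta$ for all tilts $g$, then every group satisfies*
$$\big|\mathbb E_g\,T_G(\mathbf d_g)-\mathbb E_g\,T_G(\tilde{\mathbf d}_g)\big|\le\eta/\lambda_G.$$

*Proof.* Fix all coordinates except $g_G$. As a function of $g_G$, the value $h$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. The number $\lambda_GT_G(\mathbf d_g)$ is a subgradient, and therefore equals the derivative almost everywhere. Integrating over $g_G$ and then over the other coordinates gives
$$\lambda_G\,\mathbb E\,T_G(\mathbf d_g)=\tfrac12\,\mathbb E\big[h|_{g_G=1}-h|_{g_G=-1}\big].$$
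Subtract the same identity for $\tilde h$. ∎

## 4 Anchor: *Manipulation Robustness* and *Fairness*

The algorithm Anchor$_\theta$ has three steps.

1. Draw an anchor $a$ with probability $q_a$.
2. Draw a tilt $g$. Find $\mathbf d_{a,g}\in\Delta(\mathcal K_a)$ maximizing $\mathrm{score}_g(\mathbf d)-k\,s_a\,\mathrm{load}_a(\mathbf d)$, and draw a panel from it.
3. *Shuffle* the panel by a uniformly random permutation of the agents that preserves reported vectors.

The algorithm uses only $\theta$ and the reported instance. The shuffle preserves validity and all group totals. It averages probabilities among agents with the same vector, so the algorithm is anonymous.

**Theorem 1 (Upper Bound).** *Let $\theta\in[0,1]$ and $c\ge1$. Let $\mathcal I$ be $(c,t,b)$-robust, and put $\Lambda=1/t+b^{1-\theta}/n$. Then Anchor$_\theta$ satisfies*
$$\begin{aligned}
\mathsf{manip}_{int}&\le7\Lambda+6c^{1-\theta}/n,\\
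\mathsf{manip}_{ext}&\le\Lambda\cdot\min\{7,\ 104\,kc/n_{\min}\},\\
\mathsf{manip}_{comp}&\le8c\Lambda+\min\Big\{100\,|F|\,kc\Lambda,\ \max_{(f,v)}(u_{f,v}-\ell_{f,v})\Big\},\\
\mathsf{manip\text{-}fairness}&\ge\frac1n\min\Big\{\frac1{(b+c)^\theta},\ \frac t{n^\theta}\Big\}.
\end{aligned}$$
*Moreover, all but at most $b$ agents outside the coalition keep probability at least $\frac1n\min\{1,t/n^\theta\}$.*

*Proof.* Fix a manipulation by a coalition with $|C|\le c$. Write $\mathbf d_a=\mathbb E_g\,\mathbf d_{a,g}$.

**Each anchor has low load.** A minimum-load distribution on $\mathcal K_a$ has objective value at least $-2k$ in Step 2. No score exceeds $k$, so the maximizer has penalty at most $3k$. That is,
$$\mathrm{load}_a(\mathbf d_{a,g})\le3/s_a.\tag{1}$$

**Each anchor outside the coalition is stable.** Let $a\in H_0$ have $s_a,\tilde s_a>0$. Fix $g$, write $\mathbf d=\mathbf d_{a,g}$, and let $h,\tilde h$ be the value functions of Step 2.

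By (1), $\mathbf d$ puts mass $\delta\le3c/s_a$ on panels meeting $C$. Move this mass to a minimum-load distribution on $\tilde{\mathcal K}_a$, obtaining $\mathbf d'\in\Delta(\tilde{\mathcal K}_a)$.

Panels disjoint from $C$ have the same score in both instances, so the score drops by at most $2k\delta$. The load grows by at most $\delta/\tilde s_a$. Using $\tilde s_a\le s_a+c$ and (1),
$$k\tilde s_a\,\mathrm{load}_a(\mathbf d')\le ks_a\,\mathrm{load}_a(\mathbf d)+3kc/s_a+k\delta.$$
Thus $\tilde h(g)\ge h(g)-12kc/s_a$. Exchanging the two instances gives $h(g)\ge\tilde h(g)-12kc/\tilde s_a$.

Apply Lemma 5, taking the penalties to be infinite outside $\Delta(\mathcal K_a)$ and $\Delta(\tilde{\mathcal K}_a)$. For every group $G$,
$$|T_G(\mathbf d_a)-T_G(\tilde{\mathbf d}_a)|\le\frac{12kc}{\lambda_G\min\{s_a,\tilde s_a\}}.\tag{2}$$

**Group totals are stable.** Let $T_G=\sum_aq_aT_G(\mathbf d_a)$ be the algorithm's expected total for $G$. For $a\in H_0$, let $m_a=\min\{q_a,\tilde q_a\}$. If $m_a>0$, then both capacities are positive and
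$$\frac{m_a}{\min\{s_a,\tilde s_a\}}\le\frac{q_a}{s_a}+\frac{\tilde q_a}{\tilde s_a}.$$
By Lemma 4(a), these ratios sum to at most $4\Lambda$. So by (2), the shared weights $m_a$ account for a change of at most $48kc\Lambda/\lambda_G$ in $T_G$.

By Lemma 4(b), the remaining weight is at most $4c\Lambda$. It contributes between $0$ and $4kc\Lambda$ in each instance. Since $\lambda_G\le1/2$, we obtain
$$|T_w-\tilde T_w|\le100\,kc\Lambda,\qquad|T_{f,v}-\tilde T_{f,v}|\le100\,|F|\,kc\Lambda.\tag{3}$$

**Selection probabilities are bounded.** Consider an agent $j$ in $\tilde{\mathcal I}$, before the shuffle. It receives at most $1/n$ as its own anchor. By (1) and Lemma 4(a), it receives at most $6\Lambda$ from the other anchors in $H_0$. By (1) and Lemma 3, it receives at most $6c^{1-\theta}/n$ from the other anchors in $C$.

Averaging preserves each of these bounds, so they survive the shuffle. Taking $C=\emptyset$ covers the truthful instance. Hence
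$$\max(\pi)\le7\Lambda,\qquad\max(\tilde\pi)\le7\Lambda+6c^{1-\theta}/n.\tag{4}$$

For the coalition's total we can do better. Anchors in $H_0$ give each member at most $7\Lambda$. An anchor in $C$ is drawn with probability at most $c/n$, and the resulting panel has $k$ seats. Hence
$$\sum_{i\in C}\tilde\pi_i\le7c\Lambda+kc/n\le8c\Lambda.\tag{5}$$

Before the shuffle, each agent $i$ has probability at least $\tilde q_i$. Agents with equal vectors have equal capacities and thus equal weights. So after the shuffle we still have
$$\tilde\pi_i\ge\tilde q_i.\tag{6}$$

**The four bounds follow.** The bound on $\mathsf{manip}_{int}$ follows from (4). Both fairness claims follow from (6) and Lemma 4(c).

For $\mathsf{manip}_{ext}$, let $i\notin C$ have vector $w$. Its loss is at most $\pi_i\le7\Lambda$. Also, anonymity gives $\pi_i=T_w/n_w$ and $\tilde\pi_i\ge\tilde T_w/(n_w+c)$. By (3) and (4),
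$$\pi_i-\tilde\pi_i\le\frac{T_w-\tilde T_w+c\pi_i}{n_w+c}\le\frac{(100k+7)\,c\Lambda}{n_w+c}\le\frac{104\,kc\Lambda}{n_w}.$$

For $\mathsf{manip}_{comp}$, an agent with true value $v$ for $f$ either reports $v$ or belongs to $C$. Therefore
$$\sum_{i:f(i)=v}(\tilde\pi_i-\pi_i)\le\tilde T_{f,v}-T_{f,v}+\sum_{i\in C}\tilde\pi_i.$$
Apply (3) and (5), and note that both totals lie in $[\ell_{f,v},u_{f,v}]$. ∎

**Corollary 1.** *Fix $k$ and $|F|$. For every $\theta\in[0,1]$ and every standard $(\mathcal I,c)$, Anchor$_\theta$ satisfies*
$$\mathsf{manip}_{int}\in O\Big(\frac{c^{1-\theta}}n+\frac1{n_{\min}-c}\Big),\qquad\mathsf{manip}_{ext}\in O\Big(\frac c{n_{\min}^2}\Big),\qquad\mathsf{manip}_{comp}\in O\Big(\frac c{n_{\min}}\Big),$$
$$\mathsf{manip\text{-}fairness}\in\Omega\Big(\min\Big\{\frac1{nc^\theta},\ \frac{n_{\min}-c}{n^{1+\theta}}\Big\}\Big).$$
*Only the constant for $\mathsf{manip}_{comp}$ depends on $|F|$. That dependence disappears if $\max_{(f,v)}(u_{f,v}-\ell_{f,v})$ is added to the bound.*

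*Proof.* By Lemma 2 we may take $b=0$ and $t=(n_{\min}-c)/k$, so $\Lambda\le2k/(n_{\min}-c)$. This gives the first and last bounds. It gives the other two when $c\le n_{\min}/2$.

If $c>n_{\min}/2$, then $\mathsf{manip}_{comp}\le k\le2kc/n_{\min}$. Also, applying (4) with coalition size 1 gives $\mathsf{manip}_{ext}\le\max(\pi)\in O(1/n_{\min})$, which is $O(c/n_{\min}^2)$ in this case. ∎

Theorem 1 also covers pools far from the standard setting. Suppose only that one valid panel consists of vectors with at least $r\in\Omega(n)$ holders each, where $r\ge2k$ and $c\le r/2$. Apply Lemma 2(a) and take $\theta=1$. For fixed $k$ and $|F|$, Anchor$_1$ then has $\mathsf{manip}_{int}\in O(1/n)$ and $\mathsf{manip}_{comp}\in O(c/n)$. It also gives every non-excluded agent probability $\Omega(1/n^2)$.

### 4.1 On the Optimality of Anchor

All four bounds in Corollary 1 are tight. For fairness, we read one reported pool as a manipulation of two different truthful pools.

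**Theorem 2 (Lower Bound).** *Let $k$ be even and $n$ a multiple of 8. Let $r,c$ be integers with $r\le n/8$ and $1\le c\le r-k$. Let $\mathrm A$ be an anonymous algorithm.*

*(a) There is a standard $(\mathcal I,c)$ with $n_{\min}=r$ and one feature such that*
$$\mathsf{manip}_{int}\ge\frac{k-1}{4(r-c)},\qquad\mathsf{manip}_{ext}\ge\frac{(k-1)c}{2r^2},\qquad\mathsf{manip}_{comp}\ge\frac{(k-1)c}{2r}.$$

*(b) Let $\theta\in[0,1]$ and $\Gamma>0$. Suppose that, for all standard $(\mathcal I',c')$ with two features and these $n,k$,*
$$\mathsf{manip}_{int}(\mathcal I',\mathrm A,c')\le\Gamma\Big(\frac{(c')^{1-\theta}}n+\frac1{n_{\min}(\mathcal I')-c'}\Big).$$
*Then there is a standard $(\mathcal I,c)$ with $n_{\min}\ge r$ and two features such that*
$$\mathsf{manip\text{-}fairness}\le8(6\Gamma+k)\min\Big\{\frac1{nc^\theta},\ \frac{r-c}{n^{1+\theta}}\Big\}.$$

*Proof.* (a) Take one binary feature. Value 1 has $r$ holders and exactly $k-1$ seats. Value 0 has $n-r$ holders and one seat.

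Let $c$ agents with value 0 report 1. Each true holder of value 1 loses $(k-1)c/(r(r+c))$. The true holders of value 0 gain $(k-1)c/(r+c)$ seats in total. Since $c\le r$, the second and third bounds follow.

Alternatively, let $c-1$ agents with value 1 report 0, and let one agent with value 0 report 1. That agent gains
$$\frac{k-1}{r-c+2}-\frac1{n-r}\ge\frac{k-1}{2(r-c)}-\frac1{7r}\ge\frac{k-1}{4(r-c)}.$$

(b) Take two binary features, with exactly $k/2$ seats for each value. Every valid panel has equally many members with vectors 01 and 10. Let $\mathcal I_0$ have $n/2$ agents with vector 00 and $n/2$ with vector 11. By anonymity, each has probability $k/n$.

For $1\le y\le x\le n/8$, obtain $\mathcal J(x,y)$ from $\mathcal I_0$ by changing $x$ of the 00-agents to 10 and another $y$ to 01. Nobody is excluded in $\mathcal J(x,y)$. Let $\mu(x,y)$ be its minimum probability under $\mathrm A$. The 01-agents and the 10-agents have the same total probability, so each 01-agent has probability at least $x\mu(x,y)/y$.

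View $\mathcal J(x,y)$ as a manipulation of $\mathcal I_0$ by $x+y\le n/4\le n/2-k$ agents. The hypothesis gives
$$\frac xy\,\mu(x,y)-\frac kn\le\Gamma\,\frac{(2x)^{1-\theta}+4}n,\qquad\text{so}\qquad\mu(x,y)\le\frac{(6\Gamma+k)\,y}{n\,x^\theta}.\tag{7}$$

First take $\mathcal I=\mathcal I_0$. If $c\ge2$, a coalition of size $c$ can produce $\mathcal J(c-1,1)$. By (7), fairness is then at most $2(6\Gamma+k)/(nc^\theta)$. For $c=1$ the same bound holds, because all truthful probabilities equal $k/n$.

Next take $\mathcal I=\mathcal J(n/8,r)$, which has $n_{\min}=r$. If $c$ of its 01-agents report 00, the result is $\mathcal J(n/8,r-c)$. By (7), fairness is at most $8(6\Gamma+k)(r-c)/n^{1+\theta}$.

One of these two instances satisfies the claim. ∎

Part (b) answers Question 2. The tuned algorithm in Proposition 1 of Baharav and Flanigan avoids the second term in the minimum. A single algorithm that keeps the $\mathsf{manip}_{int}$ guarantee for all $c$ and $n_{\min}$ cannot avoid it.

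For $\mathsf{manip}_{int}$ we can also compare algorithms instance by instance.

**Observation 1.** *Let $\mathrm A$ be any algorithm under which an agent's probability depends only on its own report and the multiset of all reports. On every instance, for $2\le c\le s_0/2$,*
$$\mathsf{manip}_{int}(\mathcal I,\mathrm{Anchor}_1,c)\le14\,\mathsf{manip}_{int}(\mathcal I,\mathrm A,c)+(14k+13)/n.$$

*Proof.* Under $\mathrm A$, some agent has probability at least $1/s_0$ and some agent has probability at most $k/n$. If they swap reports, the latter gains at least $1/s_0-k/n$.

By Lemma 1, the instance is $(c,s_0/2,n)$-robust. Theorem 1 thus bounds the gain under Anchor$_1$ by $14/s_0+13/n$. ∎

### 4.2 Comparison to Goldilocks

On the following instances, Corollary 1 gives $\mathsf{manip}_{ext}\in O(1/n^2)$ and $\mathsf{manip}_{comp}\in O(1/n)$. Goldilocks$_1$ is worse by a factor of order $n$ on both.

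**Proposition 1.** *For every sufficiently large multiple $n$ of 15, there is a standard $(\mathcal I,26)$ with $k=15$, three features and $n_{\min}=n/15$ on which Goldilocks$_1$, with any tie-breaking, has $\mathsf{manip}_{ext}\ge k/n$ and $\mathsf{manip}_{comp}\ge1$.*

*Proof.* The first two features take values $0,1,2$, with exact quotas $(9,4,2)$ and $(5,8,2)$. We name vectors by these two values. The vectors $00,01,10,11,22$ make up $4,1,4,4,2$ fifteenths of the pool, respectively. The third feature is binary and marks the 11-agents. Both of its values have quotas $[1,15]$.

Write $X=\max(\pi)/(k/n)$ and $Y=(k/n)/\min(\pi)$, so that Goldilocks$_1$ minimizes $X+Y$.

*Truthful pool.* Let $\alpha=T_{10}$. The quotas force
$$T_{01}=4+\alpha,\qquad T_{11}=4-\alpha,\qquad T_{00}=5-\alpha,\qquad T_{22}=2.$$
Hence $X+Y\ge4+\alpha+4/\alpha\ge8$, with equality only if $\alpha=2$. Using the composition with $\alpha=2$ and filling its seats uniformly gives $X=6$ and $Y=2$. So every optimum has $T_{01}=6$ and $T_{11}=2$.

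*Manipulated pool.* Let 25 of the 00-agents report 20, and let one more report 02. All 26 keep their third feature. Every valid panel has equally many members with vectors 02 and 20, so $XY\ge25$. Hence $X+Y\ge10$, with equality only if $X=Y=5$.

Equality is attainable. Use the composition with $\alpha=1$. With probability $5k/n$, replace one 00-seat and one 22-seat by a 02-seat and a 20-seat. Fill the seats uniformly. In units of $k/n$, the vectors $02,20,01,10,11$ receive probabilities $5,\frac15,5,\frac14,\frac34$. The probabilities for $00$ and $22$ tend to 1 in these units as $n$ grows.

So every optimum has $X=5$, which forces $\tilde T_{01}\le5$ and $\tilde T_{11}=8-\tilde T_{01}\ge3$. The $n/15$ agents with vector 01 lose at least one expected seat in total, so one of them loses at least $k/n$. The marked group gains at least one seat. ∎

## 5 Manipulation Robustness, Fairness, and *Near-Optimal Equality*

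Goldilocks$_1$ has one advantage that worst-case bounds do not capture: it optimizes a measure of equality on the instance at hand. On pools with large capacities, we can keep almost all of this advantage.

**Theorem 3 (Upper Bound).** *Fix $k$, $|F|$, $\theta\in[0,1]$ and $\varepsilon,\kappa\in(0,1]$. There is an anonymous algorithm, using only these parameters and the reported instance, with two properties.*

*(a) On every $(c,t,0)$-robust instance with $c\ge1$, it satisfies the bounds of Theorem 1 up to factors depending on $k,|F|,\varepsilon,\kappa$. It likewise satisfies the four bounds of Corollary 1 on standard pairs.*

*(b) If $s_a\ge\kappa n$ for all anchors $a$, its $\mathit{Goldilocks}_1$ value is at most $1+\varepsilon$ times the optimum.*

The condition in (b) holds whenever nobody is excluded and $n_{\min}\ge k\kappa n$. This is trivial if $\kappa n\le1$, and otherwise follows from Lemma 2 with $c=0$.

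*Proof.* Hidden constants may depend on $k,|F|,\varepsilon,\kappa$.

**A weighted objective.** Let $\varphi_i=\min\{1,s_i/(\kappa n)\}$. Define the convex function $\Phi=X+Y$ by
$$X(\mathbf d)=\frac nk\max(\pi(\mathbf d)),\qquad Y(\mathbf d)=\max\Big\{1,\ \frac kn\max_{i:\varphi_i>0}\frac{\varphi_i}{\pi_i(\mathbf d)}\Big\}.$$
Every distribution has $\Phi\ge X\ge n/(ks_0)$.

For an upper bound, draw anchor $i$ with probability $\varphi_i/n$ and anchor 0 otherwise. Then use a minimum-load distribution for that anchor. This gives $Y\le k$ and $\max(\pi)\le1/n+1/(\kappa n)+1/s_0$. So $\min\Phi\in O(n/s_0)$ on every feasible instance.

Let algorithm $\mathrm B$ draw a tilt, compute $\mathbf d_g$ for the penalty
$$P=\frac{6k^2s_0}{\varepsilon n}\,\Phi,$$
draw a panel from $\mathbf d_g$, and shuffle. Any two scores differ by at most $2k$, so
$$\Phi(\mathbf d_g)\le\min\Phi+\frac{\varepsilon n}{3ks_0}\le\Big(1+\frac\varepsilon3\Big)\min\Phi.\tag{8}$$
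In particular, $P(\mathbf d_g)\in O(1)$ and $\max(\pi(\mathbf d_g))\in O(1/s_0)$.

**Its value is stable.** Fix a manipulation of a $(c,t,0)$-robust instance. We claim that $|h(g)-\tilde h(g)|\in O(c/t)$. Both values are bounded, so we may assume that $c/t$ is below a small constant.

Write $\mathbf d=\mathbf d_g$, $\pi=\pi(\mathbf d)$, $\beta=\max(\pi)$ and $\alpha=k/(nY(\mathbf d))$. Then
$$\pi_i\ge\alpha\varphi_i\ \text{ for all }i,\qquad\alpha\le k/n\le\beta\in O(1/t).$$

Delete the panels meeting $C$, whose mass is at most $c\beta$. Let $\pi^-$ be the remaining marginals, so that $\sum_i(\pi_i-\pi_i^-)\le kc\beta$. Define the deficit of agent $i$ as $e_i=(\alpha\tilde\varphi_i-\pi_i^-)_+$. Whenever $e_i>0$, add $e_i$ times a minimum-load distribution on $\tilde{\mathcal K}_i$.

For $i\in H$, Lemma 1 gives $\tilde s_i\ge t$ and $e_i\le\pi_i-\pi_i^-+\alpha c/(\kappa n)$. For $i\in C$, the bound $e_i\le\alpha\tilde\varphi_i$ gives $e_i\le\beta$ and $e_i/\tilde s_i\le\beta/(\kappa n)$. Since $t\le n$,
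$$\sum_ie_i\in O(c\beta)\qquad\text{and}\qquad\sum_{i:e_i>0}\frac{e_i}{\tilde s_i}\in O(c\beta/t).$$

The new measure therefore has total mass $1\pm O(c/t)$. Each agent $j$ has marginal at least $\alpha\tilde\varphi_j$ and at most
$$\max\{\pi_j^-,\alpha\tilde\varphi_j\}+\sum_{i:e_i>0}\frac{e_i}{\tilde s_i}\le\beta\,(1+O(c/t)).$$

Normalize this measure to a distribution $\mathbf d'$. Then $\tilde\Phi(\mathbf d')\le(1+O(c/t))\,\Phi(\mathbf d)$, and the score has changed by $O(c/t)$. Also $\tilde s_0\le(1+c/t)s_0$ and $P(\mathbf d)\in O(1)$. It follows that $\tilde h(g)\ge h(g)-O(c/t)$. Every fact used also holds with the two instances exchanged, which proves the claim.

**Mixing the two algorithms.** Run Anchor$_\theta$ with probability $\rho=\varepsilon\kappa/(k+2)$, and run $\mathrm B$ otherwise.

By Lemma 5, the group totals of $\mathrm B$ change by $O(c/t)$. Its probabilities are $O(1/t)$ in both instances. So the mixture satisfies (3), (4) and (5) up to constant factors, and it satisfies (6) up to the factor $\rho$. The last step of the proof of Theorem 1, and the proof of Corollary 1, now give (a).

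For (b), all $\varphi_i$ equal 1, so $\Phi=\mathit{Goldilocks}_1$. By convexity and symmetry, the bound (8) survives averaging over $g$ and shuffling. By (1) and (6), the probabilities of Anchor$_\theta$ lie in $[\kappa/n,\,4/(\kappa n)]$, so its value is at most $(k+2)/\kappa$.

By convexity, the mixture has value at most $(1+\varepsilon/3)\min\Phi+\varepsilon$. This is at most $(1+\varepsilon)\min\Phi$, because $\min\Phi\ge2$. ∎

## 6 Discussion

For a fixed even panel size and a fixed number of features, Corollary 1 and Theorem 2 determine the worst-case order of all four measures in the standard setting. The dependence on $k$ and $|F|$ remains open. Our proof bounds $\mathsf{manip}_{comp}$ by $O(|F|k^2c/n_{\min})$, while our lower bound is $\Omega(kc/n_{\min})$.

We have not evaluated the algorithms on real pools, and our constants are large for pools of today's sizes. The capacities and Step 2 of Anchor are linear programs over valid panels, of the kind that Flanigan et al. [2021] solve by column generation. We claim no polynomial running time, since deciding whether a valid panel exists is already NP-complete. A natural next step is to compute capacities in real data, which would show organizers which volunteers depend on only a few others.
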